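\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NP}{n_{\mathrm p}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\YY}{\mathfrak{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Intrinsic Conditions for Affine LPV Realization of Input-Output Functions and Behaviors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Petreczky, T\'oth and Merc\`ere showed that an input-output function has a linear parameter-varying state-space realization with affine dependence (LPV-SSA) exactly when it has an impulse response series whose Hankel matrix has finite rank. We weaken both conditions. The Hankel rank is replaced by the order, i.e., the largest number of independent free responses along a single scheduling signal. In continuous time, with piecewise-continuous signals, no series is needed: a function is realizable if and only if it is causal and weakly continuous, has a linear time-invariant forced response, and has finite order. The minimal dimension equals the order. We deduce this from an axiomatic characterization of the behaviors of continuous-time LPV-SSA representations. In discrete time, for scheduling sets with non-empty interior and multi-affine dependence on the scheduling values, we give a sharp bound on the minimal dimension in terms of the order. In that setting we also show that an observable realization of a behavior is its unique minimal realization under a rank condition weaker than invertibility of the state matrix. Without this condition uniqueness can fail, and testing minimality is coNP-hard.
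\end{abstract}

\section{Introduction}

A \emph{linear parameter-varying} (LPV) system is a linear system whose coefficients are driven by an external \emph{scheduling signal} \cite{Toth}. The models preferred in control and identification are state-space representations whose matrices are affine functions of the current scheduling value, called \emph{LPV-SSA representations}. A basic task of realization theory is to recognize, from the external signals alone, which systems have such a model and how many states it needs.

For input-output functions, an answer was given by Petreczky, T\'oth and Merc\`ere \cite{PTM16}. A function is realizable if and only if it has an \emph{impulse response representation} (IIR) and the associated Hankel matrix has finite rank. This rank is the minimal dimension, and minimal realizations are unique up to a constant isomorphism. The answer leaves three gaps. First, in \emph{continuous time} (CT) an IIR is a convergent series of iterated integrals, so analytic dependence on the scheduling, of a prescribed form, is assumed from the start. Second, the Hankel rank counts free responses as functions of all scheduling signals at once. A model with $n$ states and a more general dependence only bounds their number for each scheduling signal separately. Third, an input-output function describes one initial state. A theory for \emph{behaviors}, i.e., for the sets of all trajectories, is listed in \cite{PTM16} as a subject for further research.

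This paper addresses the three gaps, using the \emph{order} of a system, the largest dimension of the space of free responses along one scheduling signal.
\begin{itemize}
\item In CT, a function is realizable if and only if it is causal and weakly continuous, has a linear time-invariant forced response, and has finite order. The minimal dimension is the order (Theorem~\ref{th:io}).
\item In CT, a behavior is realizable if and only if it is linear, time-invariant, causal, weakly continuous and of finite order. Its minimal realizations are the observable ones, and they are isomorphic (Theorem~\ref{th:ct}). The differential equation and its static affine dependence are thus consequences of the axioms.
\item In \emph{discrete time} (DT) we assume that the scheduling set has non-empty interior, and multi-affine dependence takes the place of weak continuity. We bound the minimal dimension sharply by the order and characterize realizable behaviors (Theorems~\ref{th:io} and~\ref{th:dt}). For behaviors, observability gives minimality and uniqueness under a rank condition. Without it, uniqueness can fail and testing minimality is coNP-hard (Theorem~\ref{th:hard}).
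\end{itemize}
The CT results use the same piecewise-continuous signals and the same scheduling sets as \cite{PTM16}, so they cover switched systems too.

The closest later work is \cite{PTM23}. It treats behaviors which are already known to be realizable, under a \emph{regularity certificate}: the scheduling set is convex with non-empty interior and, in DT, the state matrix is invertible at all its points. For such representations it proves that minimality is equivalent to observability, that minimal ones are isomorphic, and that they remain minimal among the meromorphic representations of \cite{Toth}. It does not give conditions for existence. The recent papers \cite{PORD,DOPR} concern stable and infinite-dimensional realizations of DT input-output functions. Axiomatic descriptions of linear time-invariant behaviors are due to Willems \cite{Willems} and Lomadze \cite{Lomadze}; see also \cite{AK} for the autonomous case.

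Input-output equations are another way to express finiteness along one signal. They are related to realizability and state dimension in \cite{WS92,WS95}, for CT operators given by convergent generating series. In DT, their equivalence with realizability is known from \cite{Sontag} and \cite[Theorem 6]{PMT12}. The DT existence statement of Theorem~\ref{th:io} is a variant of those results, and the addition there is the sharp bound.

Our proofs borrow three ideas: the shift realization \cite{Sontag}, the view of bilinear systems as weakly continuous representations of the semigroup of inputs \cite{Sus76}, and scheduling signals which reveal the state \cite{PTM16,PTM23}. In the cited works, CT revealing signals come from the universal input theorem for analytic systems \cite{Sus79}. Here neither a state space nor analyticity is available, and we obtain them by a perturbation argument.

Sections~\ref{sec:not} and~\ref{sec:pre} fix the notation and recall the background. Section~\ref{sec:main} states the results, and the Appendix contains their proofs.

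\section{Notation}\label{sec:not}

The time axis is $\mathbb{T}=[0,\infty)$ in CT and $\mathbb{T}=\mathbb{N}$ in DT, and time intervals are understood as subsets of $\mathbb{T}$. We put $(q^\tau z)(t)=z(t+\tau)$ and $q=q^1$. The symbol $\xi$ stands for $d/dt$ in CT and for $q$ in DT.

The sets of signals with values in $\R^{n_{\mathrm u}}$, $\R^{n_{\mathrm y}}$ and $\PP\subseteq\R^{\NP}$ are $\cU$, $\cY$ and $\cP$, and $\cW=\cU\times\cP$. In CT these signals are piecewise continuous: they have finite one-sided limits and finitely many discontinuities on each compact interval. Signals which agree almost everywhere are identified, and $\widehat z(t)=\int_0^t z(s)\,ds$.

A \emph{segment} is the restriction $a=z|_\tau$ of a signal to $[0,\tau)$, and $|a|=\tau$ is its length. For a set $V$ of signals, $V|_\tau=\{z|_\tau: z\in V\}$. The signal $az$ consists of $a$ followed by $z$. Scheduling vectors are given a zeroth entry equal to $1$, and $d=\NP+1$.

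\section{Preliminaries}\label{sec:pre}

An LPV-SSA representation is a system
\begin{equation}\label{eq:sys}
\Sigma\ \left\{\begin{aligned}
\xi x(t)&=A(p(t))x(t)+B(p(t))u(t),\\
y(t)&=C(p(t))x(t)+D(p(t))u(t),
\end{aligned}\right.
\end{equation}
where $A(v)=\sum_{i=0}^{\NP}A_iv_i$, and likewise for $B$, $C$, $D$. The dimension of its state space, possibly zero, is $\dim\Sigma$. As in \cite{PTM16}, \emph{$\PP$ is always assumed to contain an affine basis of $\R^{\NP}$.}

An \emph{input-output function} is a map $\FF:\cW\to\cY$, and its \emph{graph} is $\{(\FF(w),w):w\in\cW\}$. A \emph{behavior} is a subset of $\cY\times\cW$. Let $\YY_{\Sigma,x}$ be the input-output function of \eqref{eq:sys} with initial state $x$.

\begin{definition}[Realization and minimality]
$\Sigma$ realizes $\FF$ if $\FF=\YY_{\Sigma,x}$ for some $x$. It realizes a behavior $\BB$ if $\BB$ is the union of the graphs of all $\YY_{\Sigma,x}$. In both cases, a realization is minimal if no LPV-SSA realization has smaller dimension.
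\end{definition}

We call $\Sigma$ \emph{observable} if $x\mapsto\YY_{\Sigma,x}$ is injective. An \emph{isomorphism} from $\Sigma'$ to $\Sigma$ is an invertible linear map $T$ such that
\begin{equation}\label{eq:iso}
\begin{aligned}
TA'(v)&=A(v)T, & TB'(v)&=B(v),\\
C'(v)&=C(v)T, & D'(v)&=D(v)
\end{aligned}
\end{equation}
for all $v\in\PP$, or equivalently for all $v\in\R^{\NP}$.

In CT, an IIR of $\FF$ is an expression
\begin{equation}\label{eq:iir}
\begin{split}
\FF(u,p)(t)=\sum_i p_i(t)\Big(&g_i(t)\\[-2mm]
&+\sum_j\int_0^t h_{ij}(t,s)p_j(s)u(s)\,ds\Big).
\end{split}
\end{equation}
Here $g_i$ and $h_{ij}$ are series of iterated integrals of $p$ over $[0,t]$ and $[s,t]$, with constant coefficients that grow at most exponentially in the number of integrations. The coefficients form the Hankel matrix $\mathcal{H}_\FF$. By \cite[Theorem 7]{PTM16}, $\FF$ has a realization with $D=0$ if and only if it has an IIR and $\rank\mathcal{H}_\FF<\infty$, and this rank is then the minimal dimension. We use that theorem only to prove Corollary~\ref{cor:hankel}.

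\section{Main results}\label{sec:main}

We first introduce the notions which replace the IIR and the Hankel rank. We then treat input-output functions, CT behaviors and DT behaviors in turn.

\subsection{Admissible functions and their order}

\begin{definition}[Convergence in CT]
A sequence $(u^k,p^k)$ in $\cW$ converges to a piecewise-continuous pair $(u,p)$ if
\begin{itemize}
\item it is uniformly bounded on each compact interval,
\item $u^k\to u$ in $L^1$ on each compact interval, and
\item $\widehat{p^k}(t)\to\widehat p(t)$ for every $t$.
\end{itemize}
The limit $p$ may take values outside $\PP$. A sequence $y^k$ in $\cY$ is convergent if $\widehat{y^k}(t)$ converges for every $t$. We write $y^k\to y$ on $[0,\tau)$ if $\widehat{y^k}(t)\to\widehat y(t)$ for all $t<\tau$, and omit the interval if $\tau=\infty$.
\end{definition}

A map is \emph{weakly continuous} if it sends convergent sequences to convergent sequences. By interleaving, sequences with the same limit then give the same limit of the integrated outputs. In particular, $w^k\to w\in\cW$ implies $\FF(w^k)\to\FF(w)$. Informally, very fast scheduling acts only through its average.

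\begin{definition}[Admissible function]
An input-output function $\FF$ is admissible if the following hold.
\begin{enumerate}
\item[(F1)] It is causal: $w|_\tau=w'|_\tau$ implies $\FF(w)|_\tau=\FF(w')|_\tau$.
\item[(F2)] Its forced response $\GG(u,p)=\FF(u,p)-\FF(0,p)$ is linear in $u$, and $q^\tau\GG(u,p)=\GG(q^\tau u,q^\tau p)$ if $u|_\tau=0$.
\item[(F3)] In CT, $\FF$ is weakly continuous. In DT, it is multi-affine: for fixed $u$ and $t$, $\FF(u,p)(t)$ is a polynomial in $p(0),\ldots,p(t)$ which is affine in each of these vectors.
\end{enumerate}
\end{definition}

\begin{lemma}[Sources of admissible functions]\label{lem:adm}
Every $\YY_{\Sigma,x}$ is admissible. So is every CT function which has an IIR.
\end{lemma}

In DT, admissibility amounts to an IIR without the growth condition and with feedthrough allowed. In CT it is much weaker. For instance, on $\PP=[-1,1]$ the function $\FF(u,p)(t)=|\widehat p(t)|$ is admissible. It has no IIR, since its value at a constant signal $p=v$ is not analytic in $v$.

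\begin{definition}[Order of a function]
Let $X_\FF$ be the linear span of the maps
\[
\cP\ni p\mapsto q^{|a|}\FF\big(a\,(0,p)\big),
\]
where $a$ ranges over all segments of elements of $\cW$, including the empty one. Put
\[
V_\FF(p)=\{f(p):f\in X_\FF\},\qquad \ord\FF=\sup_{p\in\cP}\dim V_\FF(p).
\]
\end{definition}

Thus $V_\FF(p)$ is spanned by the outputs seen under $p$ after the input is switched off. The space $X_\FF$ plays the role of the column space of the Hankel matrix, and $V_\FF(p)$ is its evaluation at one signal. If $\Sigma$ realizes $\FF$, every element of $X_\FF$ has the form $\YY_{\Sigma,x}(0,\cdot)$, so
\begin{equation}\label{eq:lower}
\ord\FF\le\dim X_\FF\le\dim\Sigma .
\end{equation}

\subsection{Realization of input-output functions}

\begin{theorem}[Existence and minimal dimension]\label{th:io}
In DT, assume that $\PP$ has non-empty interior. An input-output function $\FF$ has an LPV-SSA realization if and only if it is admissible and $r=\ord\FF$ is finite. Its minimal dimension $n_\FF$ satisfies
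\begin{align}
&n_\FF=r &&\text{in CT},\notag\\
&r\le n_\FF\le d+d^2+\cdots+d^r &&\text{in DT}.\label{eq:bound}
\end{align}
For every $r$ and every such $\PP$, each bound in \eqref{eq:bound} is attained with one output and a suitable number of inputs.
\end{theorem}

\begin{corollary}[Hankel rank]\label{cor:hankel}
In CT, if $\FF$ has an IIR, then $\rank\mathcal{H}_\FF=\ord\FF$, whether finite or not.
\end{corollary}

Finite order does not by itself make $X_\FF$ finite-dimensional.

\begin{example}
Let $\PP=\{0,1\}$, and let $\theta(p)\le\infty$ be the length of the initial interval on which $p=0$. Put $\FF(u,p)(t)=1/(1+\theta(p))$ for $t\ge\theta(p)$, and $\FF(u,p)(t)=0$ otherwise. Elements of $V_\FF(p)$ are constant before $\theta(p)$ and constant from $\theta(p)$ on, so $\ord\FF\le2$. The functions $\theta\mapsto1/(1+s+\theta)$, $s\in\mathbb{N}$, are linearly independent. Hence $\dim X_\FF=\infty$, and $\FF$ has no realization.

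In CT, $\FF$ satisfies (F1) and (F2), so weak continuity cannot be omitted. In DT, $\FF$ is admissible, because
\[
\FF(u,p)(t)=\sum_{k\le t}\frac{p(k)}{k+1}\prod_{s<k}(1-p(s)).
\]
So the assumption on the interior cannot be omitted either.
\end{example}

\subsection{Realization of behaviors in continuous time}

For a behavior $\BB$, put $V(p)=\{y:(y,0,p)\in\BB\}$. When these sets are linear spaces, put $\ord\BB=\sup_p\dim V(p)$. Consider the following properties.
\begin{enumerate}
\item[(B1)] \emph{Linearity.} For each $p\in\cP$, $\{(y,u):(y,u,p)\in\BB\}$ is a linear space.
\item[(B2)] \emph{Time invariance.} $q^\tau\BB\subseteq\BB$ for all $\tau\in\mathbb{T}$.
\item[(B3)] \emph{Causality.} If $(y,w)\in\BB$ and $w'\in\cW$ satisfies $w'|_\tau=w|_\tau$, then $(y',w')\in\BB$ for some $y'$ with $y'|_\tau=y|_\tau$.
\item[(B4)] \emph{Weak continuity.} Let $(y,w)\in\BB$ and $0<\tau\le\infty$. If $w^k$ converges to a limit which equals $w$ on $[0,\tau)$, then there is a convergent sequence $y^k$ with $(y^k,w^k)\in\BB$ and $y^k\to y$ on $[0,\tau)$.
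\end{enumerate}

\begin{theorem}[CT behaviors]\label{th:ct}
A CT behavior $\BB$ has an LPV-SSA realization if and only if it satisfies (B1)--(B4) and $\ord\BB<\infty$. In that case:
\begin{enumerate}
\item the minimal dimension is $\ord\BB$;
\item a realization is minimal if and only if it is observable, and all minimal realizations are isomorphic;
\item if $\Sigma$ realizes $\BB$, then every causal, weakly continuous function whose graph lies in $\BB$ equals $\YY_{\Sigma,x}$ for some $x$.
\end{enumerate}
\end{theorem}

Part 2 is known for convex $\PP$ \cite[Theorem 2]{PTM23}. The main content of the theorem is the existence statement, from which the CT case of Theorem~\ref{th:io} is derived. By Lemma~\ref{lem:short} in the Appendix, it suffices to bound $\dim V(p)|_\varepsilon$ uniformly in $p$ for one $\varepsilon>0$, however small.

\begin{corollary}[Arbitrary dependence]\label{cor:dyn}
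Let $\BB$ be a CT behavior. Suppose that for each $p$, $\{(y,u):(y,u,p)\in\BB\}$ is the set of output-input pairs of a linear time-varying state-space system with at most $n$ states. Its matrices may depend on the whole signal $p$ in any way. Then $\BB$ has an LPV-SSA realization if and only if it satisfies (B2)--(B4), and in that case it has one of dimension at most $n$.
\end{corollary}

Indeed, the hypothesis gives (B1) and $\ord\BB\le n$. Hence, for a realizable CT behavior, no form of dynamic dependence saves a state.

\subsection{Realization of behaviors in discrete time}

\begin{theorem}[DT behaviors]\label{th:dt}
Let $\PP$ have non-empty interior, and let $\BB$ be a DT behavior.
\begin{enumerate}
\item $\BB$ has an LPV-SSA realization if and only if it satisfies (B1) and (B2), is a union of graphs of admissible functions, and $r=\ord\BB$ is finite. The minimal dimension obeys the bounds \eqref{eq:bound}, and they are again sharp.
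\item Let $\Sigma$ be a realization of $\BB$ such that
\begin{equation}\label{eq:trim}
\rank\,[\,A_0\ \cdots\ A_{\NP}\ \ B_0\ \cdots\ B_{\NP}\,]=\dim\Sigma .
\end{equation}
Then $\Sigma$ is minimal if and only if it is observable. In that case every minimal realization of $\BB$ is isomorphic to $\Sigma$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:trim} holds if $A(v)$ is invertible for a single $v$. It also holds if the states reachable from zero span the state space, even when every $A(v)$ is singular. No condition is placed on the competing realizations. In comparison, the uniqueness statement of \cite[Theorem 2]{PTM23} requires invertibility on all of $\PP$ for both representations. The next result shows that some condition is needed.

\begin{theorem}[Minimality without the rank condition]\label{th:hard}
In DT with $\PP=[0,1]^{\NP}$, where $\NP$ is part of the input, it is coNP-hard to decide whether an observable LPV-SSA with rational matrices is a minimal realization of its behavior. For $\NP=2$, there is a behavior with non-isomorphic minimal realizations.
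\end{theorem}

\section{Conclusions}

In CT, LPV-SSA representations are characterized by linearity, time invariance, causality, weak continuity and finite order, and the order is the minimal dimension. This holds for input-output functions and for behaviors. In DT, on scheduling sets with non-empty interior, the minimal dimension can be exponential in the order, and minimality for behaviors is hard to test in general. Our CT proofs use concatenation of piecewise-continuous signals, so behaviors specified only for smooth signals are not covered.

\appendix

\subsection{Proof of the results on weak continuity}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
Only weak continuity in CT needs an argument. Let $(u^k,p^k)\to(u,p)$, and work on a compact interval. There $p^k\to p$ weak-$*$ in $L^\infty$, since the sequence is bounded and its primitives converge.

For \eqref{eq:sys}, Gronwall's inequality shows that the states $x^k$ are uniformly bounded and uniformly Lipschitz. Every uniform limit of a subsequence solves the integral equation for $(u,p)$. That solution is unique, so $x^k$ converges uniformly by the Arzel\`a--Ascoli theorem. Hence the integrated outputs converge.

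For \eqref{eq:iir}, each iterated integral of $p^k$ converges uniformly in its endpoints, by induction and equicontinuity. An $l$-fold integral is bounded by $c^l/l!$, with $c$ independent of $k$. By the growth condition, the series $g_i$ and $h_{ij}$ therefore converge uniformly as $k\to\infty$. The brackets in \eqref{eq:iir} then converge pointwise and boundedly, hence in $L^1$. So the integrated outputs converge.
\end{proof}

\begin{lemma}\label{lem:union}
In CT, a union of graphs of causal, weakly continuous functions satisfies (B3) and (B4).
\end{lemma}
\begin{proof}
Let $y=\FF(w)$ for one of these functions. For (B3) take $y'=\FF(w')$. For (B4) take $y^k=\FF(w^k)$. The signals equal to $w^k$ on $[0,\tau)$ and to $w$ afterwards converge to $w$. By weak continuity and causality, $y^k\to y$ on $[0,\tau)$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $e_1,\ldots,e_m\in\cY$ be linearly independent on $[0,\tau)$, where $\tau\le\infty$, and let $e_i^k\to e_i$ on $[0,\tau)$. Then $e_1^k,\ldots,e_m^k$ are independent for large $k$. If moreover $\sum_i c_i^ke_i^k\to\sum_i c_ie_i$ on $[0,\tau)$, then $c^k\to c$.
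\end{lemma}
\begin{proof}
The functionals $y\mapsto\widehat y_j(t)$, $t<\tau$, separate signals on $[0,\tau)$. Choose $m$ of them whose matrix on $e_1,\ldots,e_m$ is invertible. Their matrices on $e^k_1,\ldots,e^k_m$ converge to it, and both claims follow.
\end{proof}

\subsection{Proof of Theorem~\ref{th:ct}}

A realizable behavior clearly satisfies (B1), (B2) and $\ord\BB\le\dim\Sigma$. It satisfies (B3) and (B4) by Lemmas~\ref{lem:adm} and~\ref{lem:union}.

From now on assume (B1)--(B4). We first show that the order is visible on arbitrarily short intervals. We then construct a state space whose points are input-output functions, and finally derive the equations.

For a scheduling segment $a$, put $V(a)=V(ap)|_{|a|}$. By (B3), this space does not depend on $p$.

\begin{lemma}[Short segments]\label{lem:short}
For every $\varepsilon>0$, $\ord\BB=\sup_p\dim V(p)|_\varepsilon$. If $n=\ord\BB$ is finite, there is a uniformly bounded sequence of scheduling segments $a^k$ with $|a^k|=1/k$ and $\dim V(a^k)=n$.
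\end{lemma}
\begin{proof}
Take any $M$ such that $\PP$ contains a point of norm at most $M$. Let $\nu_M(\varepsilon)\in\mathbb{N}\cup\{\infty\}$ be the supremum of $\dim V(a)$ over segments of length $\varepsilon$ bounded by $M$. It is nondecreasing in $\varepsilon$. Let $\nu_M$ be its minimum over $\varepsilon>0$. We claim that
\begin{equation}\label{eq:nu}
\dim V(p)\le\nu_M\quad\text{if $p$ is bounded by $M$}.
\end{equation}

We may assume $\nu_M<\infty$. Choose $\delta$ with $\nu_M(2\delta)=\nu_M$, and segments $b^k$ of length $\delta/k$, bounded by $M$, with $\dim V(b^k)=\nu_M$. Obtain $p^k$ from $p$ by writing $b^k$ over each of the intervals $I_j=[j\delta,j\delta+\delta/k)$, $j\in\mathbb{N}$. Then $(0,p^k)\to(0,p)$.

The restriction map $V(q^{j\delta}p^k)|_{2\delta}\to V(b^k)$ is onto, and its domain has dimension at most $\nu_M$. Hence it is injective. By (B2), an element of $V(p^k)$ which vanishes on $I_j$ therefore vanishes on $[j\delta,j\delta+2\delta)$, and this interval contains $I_{j+1}$. By induction, an element which vanishes on $I_0$ is zero. Thus $\dim V(p^k)\le\nu_M$. By (B4) and Lemma~\ref{lem:lin}, any $m$ independent elements of $V(p)$ give $m$ independent elements of $V(p^k)$ for large $k$. This proves \eqref{eq:nu}.

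Now let $p$ be arbitrary. Finitely many independent elements of $V(p)$ remain independent on some bounded interval $[0,\tau)$. By (B3) we may replace $p$ after $\tau$ by a constant, which makes it bounded. So \eqref{eq:nu} gives
\[
\ord\BB\le\sup_M\nu_M\le\sup_p\dim V(p)|_\varepsilon\le\ord\BB .
\]
If $n$ is finite, choose $M$ with $\nu_M=n$. Then $\nu_M(1/k)=n$ for all $k$.
\end{proof}

Assume now $n=\ord\BB<\infty$, and fix the segments $a^k$. Call a scheduling segment $a$ \emph{revealing} if $\dim V(a)=n$. A segment which begins with a revealing one is revealing. Since $\dim V(ap)\le n$,
\begin{equation}\label{eq:det}
a\text{ revealing},\quad y\in V(ap),\quad y|_{|a|}=0\ \Longrightarrow\ y=0 .
\end{equation}
A \emph{selection} is a causal, weakly continuous input-output function whose graph lies in $\BB$.

\begin{lemma}[Continuation of a past]\label{lem:cont}
Let $(y,w)\in\BB$, $w=(u,p)$, and let $p|_\tau$ be revealing. For each $w'\in\cW$ there is exactly one $\FF(w')\in\cY$ with
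\[
\big(y|_\tau\,\FF(w'),\ w|_\tau\,w'\big)\in\BB .
\]
The function $\FF$ is a selection.
\end{lemma}
\begin{proof}
Existence follows from (B3), and uniqueness from (B1) and \eqref{eq:det}. The graph lies in $\BB$ by (B2). Causality follows from (B3) and uniqueness.

Let $w^k=(u^k,p^k)$ be convergent. Let $e_1,\ldots,e_n$ be a basis of $V(p)$; by \eqref{eq:det} it is independent on $[0,\tau)$. Apply (B4) to $(y,w)$ and to each $(e_i,0,p)$. This gives convergent sequences $z^k$ and $e_i^k$ such that
\[
(z^k,w|_\tau w^k)\in\BB,\qquad e_i^k\in V(p|_\tau p^k),
\]
and $z^k\to y$, $e_i^k\to e_i$ on $[0,\tau)$. For large $k$, the $e_i^k$ are independent and hence form a basis of $V(p|_\tau p^k)$. By (B1),
\[
z^k-y|_\tau\,\FF(w^k)=\textstyle\sum_i c_i^ke_i^k
\]
for some $c^k\in\R^n$. The left side tends to zero on $[0,\tau)$, so $c^k\to0$ by Lemma~\ref{lem:lin}. Therefore $y|_\tau\,\FF(w^k)$ is convergent, and so is its shift $\FF(w^k)$.
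\end{proof}

Apply the lemma to a trajectory with $y=0$ and $u=0$, and call the resulting selection $\GG$. By (B1) and uniqueness, $\GG(u,p)$ is linear in $u$.

\begin{lemma}[A basis of free responses]\label{lem:basis}
There are causal, weakly continuous maps $f_1,\ldots,f_n:\cP\to\cY$ with $f_i(p)\in V(p)$ for all $p$, and a signal $p^\circ$ such that the $f_i(p^\circ)$ form a basis of $V(p^\circ)$.
\end{lemma}
\begin{proof}
Choose $p$ with $\dim V(p)=n$, and a basis $e_1,\ldots,e_n$ of $V(p)$. The kernels of $q^\tau$ on $V(p)$ shrink as $\tau\downarrow0$, and their intersection is zero. As $V(p)$ is finite-dimensional, the $q^\tau e_i$ are independent for some $\tau>0$.

Obtain $p^k$ from $p$ by writing $a^k$ over $[0,1/k)$. By (B4) there are $e_i^k\in V(p^k)$ with $e_i^k\to e_i$, and then $q^\tau e_i^k\to q^\tau e_i$. Fix $k>1/\tau$ such that the $q^\tau e_i^k$ are independent. The segment $p^k|_\tau$ is revealing, so Lemma~\ref{lem:cont} gives a selection $\FF_i$ for each trajectory $(e_i^k,0,p^k)$. Put $f_i=\FF_i(0,\cdot)$ and $p^\circ=q^\tau p^k$. Then $f_i(p^\circ)=q^\tau e_i^k$.
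\end{proof}

Put $w^\circ=(0,p^\circ)$. For $x\in\R^n$ define
\[
O(p)x=\textstyle\sum_i x_if_i(p),\qquad \FF_x(u,p)=O(p)x+\GG(u,p).
\]
Each $\FF_x$ is a selection, and $\FF_x(w^\circ)=O(p^\circ)x$.

\begin{lemma}[The state space]\label{lem:state}
Every selection equals $\FF_x$ for exactly one $x\in\R^n$.
\end{lemma}
\begin{proof}
Let $\FF$ be a selection and put $H=\FF-\GG$. Then $H(u,p)\in V(p)$, so $H(w^\circ)=O(p^\circ)x$ for exactly one $x$. Fix $w=(u,p)$. Write $(0,a^k)$ over the initial interval $[0,1/k)$ of both $w$ and $w^\circ$. This gives sequences $w^k\to w$ and $w^{\circ k}\to w^\circ$, with scheduling parts $p^k$ and $p^{\circ k}$.

By Lemma~\ref{lem:lin}, the $f_i(p^{\circ k})$ form a basis of $V(p^{\circ k})$ for large $k$, and $H(w^{\circ k})=O(p^{\circ k})x^k$ with $x^k\to x$. By causality, the element $H(w^k)-O(p^k)x^k$ of $V(p^k)$ vanishes on $[0,1/k)$. It is therefore zero, by \eqref{eq:det}. Letting $k\to\infty$ gives $H(w)=O(p)x$.
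\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:ct}]
\textbf{Step 1: state transitions.}
For a segment $a$ of an element of $\cW$, the function $w\mapsto q^{|a|}\FF_x(aw)$ is a selection. So there is a unique $\varphi(a,x)\in\R^n$ with
\begin{equation}\label{eq:phi}
q^{|a|}\FF_x(aw)=\FF_{\varphi(a,x)}(w)\quad\text{for all }w\in\cW.
\end{equation}
Uniqueness gives $\varphi(ab,x)=\varphi(b,\varphi(a,x))$. Taking $w=w^\circ$ shows that $\varphi$ is jointly linear in $x$ and the input part of $a$.

\textbf{Step 2: the state equation.}
Let $c_t$ be the segment of length $t$ with constant value $(\mu,v)\in\R^{n_{\mathrm u}}\times\PP$. For fixed $v$, the linear maps $S_t(x,\mu)=(\varphi(c_t,x),\mu)$ satisfy $S_{t+s}=S_tS_s$. As $t\downarrow0$ we have $c_tw^\circ\to w^\circ$, by continuity of translation in $L^1$. For $0<t<t_1<t_2$, \eqref{eq:phi} and weak continuity give
\[
\Big(\int_{t_1-t}^{t_2-t}\!\!O(p^\circ)\Big)\varphi(c_t,x)=\int_{t_1}^{t_2}\!\FF_x(c_tw^\circ)
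\to\Big(\int_{t_1}^{t_2}\!O(p^\circ)\Big)x .
\]
The columns of $O(p^\circ)$ are independent signals. So finitely many of the matrices $\int_{t_1}^{t_2}O(p^\circ)$ with $t_1>0$, when stacked, have full column rank. The matrices on the left converge to them, and therefore $\varphi(c_t,x)\to x$. Thus $S_t\to I$.

A matrix semigroup which is continuous at zero is a matrix exponential \cite[Chapter I]{EN}. Hence there are matrices $A(v)$ and $B(v)$ such that $t\mapsto\varphi(c_t,x)$ solves $\dot x=A(v)x+B(v)\mu$.

\textbf{Step 3: the output equation.}
The right limit at $0$ of the response of $\FF_x$ to the constant signal $(\mu,v)$ is linear in $(x,\mu)$. Write it as $C(v)x+D(v)\mu$. Let $w=(u,p)$ be piecewise constant, and put $x(t)=\varphi(w|_t,x)$ and $y=\FF_x(w)$. By \eqref{eq:phi} and causality,
\[
y(t+)=C(p(t+))x(t)+D(p(t+))u(t+).
\]
Together with Step 2, this shows that \eqref{eq:sys} holds almost everywhere for piecewise-constant $w$. So far $A,B,C,D$ are arbitrary functions on $\PP$.

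\textbf{Step 4: the dependence is affine.}
For a constant input $\mu$ and piecewise-constant $p$, the vector $\zeta=(x,\widehat y,\mu)$ solves $\dot\zeta=L(p)\zeta$, where
\[
L(v)=\begin{bmatrix}A(v)&0&B(v)\\ C(v)&0&D(v)\\ 0&0&0\end{bmatrix}.
\]
Let $v^1,\ldots,v^m\in\PP$, and let $\alpha,\beta$ be probability vectors with $\sum_i\alpha_iv^i=\sum_i\beta_iv^i$. Fix $t>0$. Let $c^k_\alpha$ be the segment of length $t$ with input $\mu$ whose scheduling cycles $k$ times through the $v^i$, staying for a time $\alpha_it/k$ at $v^i$. By the Lie product formula, the value of $\zeta$ at the end of $c_\alpha^k$ tends to
\begin{equation}\label{eq:lie}
\exp\big(t\textstyle\sum_i\alpha_iL(v^i)\big)\,(x,0,\mu).
\end{equation}

The sequences $c_\alpha^kw^\circ$ and $c_\beta^kw^\circ$ have the same limit. So the integrated outputs of $\FF_x$ along them have the same limits. At time $t$, this says that the second block of \eqref{eq:lie} is the same for $\alpha$ and $\beta$. After time $t$, by \eqref{eq:phi} and injectivity of $O(p^\circ)$, it says the same of the first block. Differentiation at $t=0$ yields $\sum_i\alpha_iL(v^i)=\sum_i\beta_iL(v^i)$.

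Now write any $v\in\PP$ as an affine combination $\sum_i\lambda_ib^i$ of a fixed affine basis contained in $\PP$. Moving the negative terms to the other side and normalizing gives an equality of two convex combinations. Hence $L(v)=\sum_i\lambda_iL(b^i)$, and $A,B,C,D$ define an LPV-SSA $\Sigma$ of dimension $n$.

\textbf{Step 5: $\Sigma$ realizes $\BB$.}
By sampling, every $w\in\cW$ is a limit of piecewise-constant elements of $\cW$. The functions $\FF_x$ and $\YY_{\Sigma,x}$ agree on those and are weakly continuous, so they are equal. By (B1), it remains to show that $V(p)=\im O(p)$ for every $p$.

Choose $\tau$ such that restriction to $[0,\tau)$ is injective on $V(p)$, and put $p'=p|_\tau\,p^\circ$. Then $q^\tau O(p')=O(p^\circ)\Phi$, where $\Phi$ is the invertible transition matrix of $\Sigma$ along $p|_\tau$. So $O(p')$ is injective, and $V(p')=\im O(p')$ because $\dim V(p')\le n$. By (B3) and causality,
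\[
V(p)|_\tau=V(p')|_\tau=(\im O(p))|_\tau .
\]
The choice of $\tau$ gives $V(p)=\im O(p)$.

\textbf{Step 6: minimality and uniqueness.}
Let $\Sigma'$ be any realization of $\BB$. Each $\YY_{\Sigma',x'}$ is a selection, so it equals $\YY_{\Sigma,Tx'}$ for a unique $Tx'\in\R^n$. From $O(p^\circ)Tx'=\YY_{\Sigma',x'}(w^\circ)$ we see that $T$ is linear and onto. This proves part 1 and, with Lemma~\ref{lem:state}, part 3. Also, $\Sigma'$ is observable if and only if $T$ is injective, that is, if and only if $\dim\Sigma'=n$.

Shifting the identity $\YY_{\Sigma',x'}=\YY_{\Sigma,Tx'}$ and using uniqueness shows that $T$ maps state trajectories of $\Sigma'$ to those of $\Sigma$. For constant signals, compare the state derivatives and the outputs at time $0$. This gives \eqref{eq:iso} and proves part 2.
\end{proof}

\subsection{Shift realizations in discrete time}\label{app:shift}

In this subsection time is discrete and $\PP$ has non-empty interior. Thus a nonzero polynomial cannot vanish on a power of $\PP$.

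We first recall the shift realization, cf.\ \cite{Sontag}. Let $\GG$ be the forced response of an admissible function, and let $\mathcal{M}$ be the space of causal multi-affine maps $\cP\to\cY$. For $f\in\mathcal{M}$ and $(\mu,v)\in\R^{n_{\mathrm u}}\times\PP$, define
\begin{align*}
(\bar A(v)f)(p)&=qf(vp),\\
(\bar B(v)\mu)(p)&=q\GG\big((\mu,v)(0,p)\big),\\
\bar C(v)f&=f(vp)(0),\\
\bar D(v)\mu&=\GG\big((\mu,v)(0,p)\big)(0).
\end{align*}
The last two expressions do not depend on $p$, and all four are affine in $v$. By (F1) and (F2), the output of $f+\GG$ for the signal $(\mu,v)w$ starts with $\bar C(v)f+\bar D(v)\mu$. It continues with the output of $\bar A(v)f+\bar B(v)\mu+\GG$ for $w$.

Call a subspace $X\subseteq\mathcal{M}$ \emph{$\GG$-invariant} if $\bar A(v)X\subseteq X$ and $\im\bar B(v)\subseteq X$ for all $v\in\PP$. If such an $X$ is finite-dimensional, the four maps define an observable LPV-SSA $\Sigma_X$ with state space $X$, and $\YY_{\Sigma_X,f}=f+\GG$.

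Conversely, let $\Sigma$ have forced response $\GG$. The linear map $x\mapsto\YY_{\Sigma,x}(0,\cdot)$ intertwines the matrices of $\Sigma$ with the four maps, as in \eqref{eq:iso}. Its image $X(\Sigma)$ is therefore $\GG$-invariant, and $\Sigma_{X(\Sigma)}$ has the same behavior as $\Sigma$. It is isomorphic to $\Sigma$ if $\Sigma$ is observable, and has smaller dimension otherwise.

\begin{lemma}[Dimension bound]\label{lem:dt}
Let $X\subseteq\mathcal{M}$ be a subspace invariant under all $\bar A(v)$. Put $X(p)=\{f(p):f\in X\}$, and assume that $r=\sup_p\dim X(p)$ is finite. Then:
\begin{enumerate}
\item there is a nonzero polynomial $\pi$ such that restriction to $[0,r)$ is injective on $X(p)$ whenever $\pi(p|_r)\ne0$;
\item $\dim X\le d+d^2+\cdots+d^r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho(t)=\max_p\dim X(p)|_t$ and $\delta_t=\rho(t+1)-\rho(t)$. Then $\delta_t\ge0$ and $\sum_t\delta_t=r$. The maximum $\rho(t)$ is attained whenever a suitable minor $\pi_t(p|_t)$, which is a nonzero polynomial, does not vanish. Finitely many such conditions on $p$ and $qp$ can be met together.

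For such a $p$, the elements of $X(p)|_{t+2}$ which vanish on $[0,t+1)$ form a space of dimension $\delta_{t+1}$. Since $qX(p)\subseteq X(qp)$, the shift embeds it into the space of elements of $X(qp)|_{t+1}$ which vanish on $[0,t)$. The latter has dimension $\delta_t$. So $\delta_{t+1}\le\delta_t$. Consequently $\delta_t=0$ for $t\ge r$, and $\rho(r)=r$. Part 1 follows with $\pi=\pi_r$.

Fix $p$ attaining $\rho(t)$ for all $t\le r$. For $t=0,1,\ldots$, choose $\delta_t$ output coordinates at time $t$, so that the coordinates chosen up to time $t$ form a basis of the dual of $X(p)|_{t+1}$. This gives $r$ coordinates. As $\delta_t$ is nonincreasing, the $j$th of them belongs to a time $t\le j-1$.

Take $f_1,\ldots,f_r\in X$ whose values at $p$ form a basis of $X(p)$. The determinant $\Delta(p')$ of the chosen coordinates of $f_1(p'),\ldots,f_r(p')$ is a nonzero polynomial. If $\Delta(p')\neq0$, these coordinates are injective on $X(p')$, since $\dim X(p')\le r$. So if the chosen coordinates of some $f\in X$ vanish identically, then $\Delta f=0$, and hence $f=0$.

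Thus $X$ embeds into the product of $r$ spaces of polynomials. The $j$th consists of multi-affine polynomials in at most $j$ vectors, and has dimension at most $d^j$.
\end{proof}

\subsection{Proofs of the results on input-output functions}

\begin{proof}[Proof of Theorem~\ref{th:io}]
Necessity and $r\le n_\FF$ follow from Lemma~\ref{lem:adm} and \eqref{eq:lower}. Conversely, let $\FF$ be admissible of finite order $r$, with forced response $\GG$. Each $f+\GG$, $f\in X_\FF$, is admissible, and $\FF$ is one of these functions. For a segment $a$, (F2) gives
\begin{equation}\label{eq:inv}
q^{|a|}(f+\GG)\big(a\,(u,p)\big)=f'(p)+\GG(u,p),
\end{equation}
where $f'(p)=q^{|a|}(f+\GG)(a\,(0,p))$. We have $f'\in X_\FF$, because shifts of generators of $X_\FF$ are generators, and the term coming from $\GG$ is a difference of two generators.

\textbf{CT.}
Let $\BB$ be the union of the graphs of the functions $f+\GG$, $f\in X_\FF$. It satisfies (B1) by construction, (B2) by \eqref{eq:inv}, and (B3) and (B4) by Lemma~\ref{lem:union}. Moreover $V(p)=V_\FF(p)$. By Theorem~\ref{th:ct}, $\BB$ has a realization of dimension $r$. By part 3 of that theorem, it realizes $\FF$.

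\textbf{DT.}
By \eqref{eq:inv}, $X_\FF$ is $\GG$-invariant. Lemma~\ref{lem:dt} gives $\dim X_\FF\le d+\cdots+d^r$, and $\Sigma_{X_\FF}$ realizes $\FF$.

\textbf{Sharpness.}
The delay by $r$ steps attains the lower bound. For the upper bound, let $\Pi_j$ be the $d^j$-dimensional space of scalar multi-affine polynomials in $j$ vectors from $\R^{\NP}$. Take $\Pi_1\times\cdots\times\Pi_r$ as both state space and input space, put $x_{r+1}=0$, and define $\Sigma$ by
\begin{equation}\label{eq:sharp}
\begin{aligned}
x_j(t+1)&=x_{j+1}(t)\big(p(t),\cdot\big)+u_j(t),\\
y(t)&=x_1(t)\big(p(t)\big).
\end{aligned}
\end{equation}
The free response from $x$ equals $x_{t+1}(p(0),\ldots,p(t))$ at times $t<r$, and zero afterwards. So $\Sigma$ is observable, and for each $p$ the free responses form a space of dimension $r$. Every state is reachable from zero in one step. Hence $\FF=\YY_{\Sigma,0}$ has order $r$ and $\dim X_\FF=d+\cdots+d^r$. By \eqref{eq:lower}, this is $n_\FF$.
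\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hankel}]
By Lemma~\ref{lem:adm}, $\FF$ is admissible. Every realization of $\FF$ has $D=0$, since the forced response in \eqref{eq:iir} tends to zero as $t\downarrow0$. By Theorem~\ref{th:io} and \cite[Theorem 7]{PTM16}, each of $\ord\FF$ and $\rank\mathcal{H}_\FF$ is finite exactly when $\FF$ is realizable, and then equals $n_\FF$.
\end{proof}

\subsection{Proofs of the results on discrete-time behaviors}

\begin{proof}[Proof of Theorem~\ref{th:dt}]
\textbf{Part 1.}
Necessity and the lower bound are clear. Conversely, assume the stated conditions, and put
\[
\bar X=\{f\in\mathcal{M}: f(p)\in V(p)\text{ for all }p\in\cP\}.
\]
By (B2), $\bar X$ is invariant under all $\bar A(v)$. Since $\BB$ is a union of admissible graphs, $\bar X(p)=V(p)$. So Lemma~\ref{lem:dt} applies to $\bar X$; let $\pi$ be its polynomial.

Let $\GG$ and $\GG'$ be the forced responses of two admissible functions with graphs in $\BB$. By (B1), their graphs lie in $\BB$ too. Take a scheduling segment $b$ of length $r$ with $\pi(b)\ne0$, and any $w=(u,p)$. The element $(\GG-\GG')((0,b)w)$ of $V(bp)$ vanishes on $[0,r)$ by causality, so it is zero. Shifting by $r$ and using (F2) gives $\GG(w)=\GG'(w)$. Hence \emph{the behavior determines the forced response $\GG$}.

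It follows that $\BB$ is the union of the graphs of the functions $f+\GG$, $f\in\bar X$. By (B2), $\im\bar B(v)\subseteq\bar X$. So $\Sigma_{\bar X}$ realizes $\BB$, and its dimension is at most $d+\cdots+d^r$. For sharpness, use the delay by $r$ steps and the system \eqref{eq:sharp}. The latter is a minimal realization of its behavior by part 2.

\textbf{Part 2.}
If $\Sigma$ is not observable, then $\Sigma_{X(\Sigma)}$ is a smaller realization. Let $\Sigma$ be observable, and let $\Sigma'$ be any realization of $\BB$. Both have forced response $\GG$. The spaces $X=X(\Sigma)$ and $X'=X(\Sigma')$ are $\GG$-invariant subspaces of $\bar X$, and $X'(p)=V(p)$ for all $p$.

For a scheduling segment $b$ of length $r$, put $\bar A(b)=\bar A(b(r-1))\cdots\bar A(b(0))$. We claim that
\begin{equation}\label{eq:core}
\bar A(b)\bar X\subseteq X' .
\end{equation}
Let $f\in\bar X$, and suppose first that $\pi(b)\ne0$. Choose $f'\in X'$ with $f'(bp)=f(bp)$ for one $p$. By causality, $(f-f')(bp')$ vanishes on $[0,r)$ for every $p'$, and so it is zero. Hence $\bar A(b)f=\bar A(b)f'\in X'$. The class of $\bar A(b)f$ in $\bar X/X'$ is polynomial in $b$ and vanishes wherever $\pi(b)\ne0$. It therefore vanishes identically, which proves \eqref{eq:core}.

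By \eqref{eq:trim}, $X$ is spanned by the spaces $\bar A(v)X$ and $\im\bar B(v)$, $v\in\PP$. Iterating $r$ times, $X$ is spanned by the spaces $\bar A(b)X$, $|b|=r$, and by images of the $\im\bar B(v)$ under products of the maps $\bar A(v')$. All of these lie in $X'$. Thus $X\subseteq X'$, and
\[
\dim\Sigma=\dim X\le\dim X'\le\dim\Sigma' .
\]
So $\Sigma$ is minimal. If $\Sigma'$ is minimal too, then $X=X'$ and $\Sigma'$ is observable. Both are then isomorphic to $\Sigma_X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
We use the NP-complete problem \textsc{Partition} \cite{Karp}: given positive integers $s_1,\ldots,s_m$, decide whether $\sum_j\sigma_js_j=0$ for some $\sigma\in\{\pm1\}^m$.

\textbf{Construction.}
Let $\NP=2m$, so that $d=2m+1$. Write the affine functions on $\R^{2m}$ as
$\ell(v)=(m+1)\ell_0+\sum_{j=1}^{2m}\ell_jv_j$.
Define $d$ nonzero functionals by $\gamma_0(\ell)=\sum_{j=1}^ms_j\ell_j$ and
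\[
\gamma_j(\ell)=\ell_j-\ell_0,\quad \gamma_{m+j}(\ell)=\ell_j+\ell_0\quad(1\le j\le m).
\]
Each $K_i=\ker\gamma_i$ has dimension $d-1$. It contains a function which is positive on $\PP$, namely one of $m+1$ and $m+1\pm v_j$.

Let $\kappa(\ell)$ be the number of indices $i$ with $\gamma_i(\ell)\ne0$. If $\ell_0\ne0$, then $\kappa(\ell)\ge m$. Equality holds exactly when $(\ell_1,\ldots,\ell_m)/\ell_0$ is a solution of the \textsc{Partition} instance.

For $\sigma\in\{\pm1\}^m$, the function $\ell^\sigma(v)=m+1+\sum_{j\le m}\sigma_jv_j$ is positive on $\PP$. Let $\Sigma^\sigma$ have states $z\in\R$ and $\lambda_i\in K_i+\R\ell^\sigma$, inputs $u_i\in K_i$, and outputs $y_i$, where $0\le i\le2m$. Its equations are
\begin{align*}
\lambda_i(t+1)&=u_i(t)+p_i(t)z(t)\ell^\sigma,\qquad z(t+1)=0,\\
y_i(t)&=\lambda_i(t)\big(p(t)\big).
\end{align*}
This is an LPV-SSA of dimension $d(d-1)+\kappa(\ell^\sigma)+1$. Rational matrices for it can be computed in polynomial time. It is observable: as $p$ varies, $y(0)$ determines the $\lambda_i(0)$, and $y_0(1)$ determines $z(0)$.

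Its behavior $\BB$ consists of the trajectories in which $y(0)$ is arbitrary and, for some $\eta\in\R$ and all $i$,
\begin{equation}\label{eq:beh}
\begin{aligned}
y_i(1)&=u_i(0)\big(p(1)\big)+p_i(0)\eta,\\
y_i(t)&=u_i(t-1)\big(p(t)\big),\qquad t\ge2 .
\end{aligned}
\end{equation}
In particular, $\BB$ does not depend on $\sigma$.

\textbf{Lower bound.}
Let $\Sigma'$ be any realization of $\BB$, and put $X'=X(\Sigma')$. For an affine function $\lambda$, let $[i,\lambda]\in\mathcal{M}$ be the map whose only nonzero entry is $\lambda(p(0))$, in output $i$ at time $0$. By the proof of Theorem~\ref{th:dt}, $\Sigma'$ and $\Sigma^\sigma$ have the same forced response. Since $\im\bar B(v)\subseteq X'$, we get $[i,\lambda]\in X'$ for all $\lambda\in K_i$.

By \eqref{eq:beh}, there is $f\in X'$ whose output $0$ at time $1$, say $h(p(0),p(1))$, satisfies $h(0,0)\ne0$. Its output $i$ at time $1$ is $p_i(0)h(p(0),p(1))$, and this must be affine in $p(0)$. Hence $h=\ell(p(1))$ for an affine $\ell$ with $\ell_0\ne0$. As $f$ vanishes at times $t\ge2$, we have $\bar A(v)f=\sum_iv_i[i,\ell]\in X'$ for all $v\in\PP$. So $[i,\ell]\in X'$ for every $i$. Since $f$ is not a combination of maps $[i,\lambda]$,
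\[
\dim\Sigma'\ge\dim X'\ge d(d-1)+\kappa(\ell)+1 .
\]

\textbf{Conclusion.}
For $\sigma=(1,\ldots,1)$ we have $\kappa(\ell^\sigma)=m+1$. If the instance has no solution, the lower bound shows that this $\Sigma^\sigma$ is minimal. If $\sigma'$ is a solution, then $\Sigma^{\sigma'}$ is a smaller realization. This proves coNP-hardness.

Finally, take $m=1$ and $s_1=1$. Then both $\Sigma^{+1}$ and $\Sigma^{-1}$ are minimal. Output $0$ at time $1$ of their free responses ranges over the multiples of $2+p_1(1)$ and of $2-p_1(1)$, respectively. So $X(\Sigma^{+1})\ne X(\Sigma^{-1})$, and the two are not isomorphic.
\end{proof}

\end{document}
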